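\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clo}{clo}
\DeclareMathOperator{\cone}{cone}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Sym}{\mathscr{S}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Homogenization-Convexity via Near-Zeros\\ of Random Quadratic Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hauser's proof of the S-Lemma rests on the fact that the lifting of $\R^n$ to rank-one matrices has homogenization-convex projections in dimension two. This can fail in dimension three. We determine exactly how far it extends to typical projections. With probability $1-O(1/n)$, the projection onto a uniformly random $m$-dimensional subspace is convex if $m\le n$, and homogenization-convex but not convex if $m=n+1$. In both cases its homogenization is the whole subspace. For $m\ge n+2$, no projection is homogenization-convex. The critical cases follow from a theorem on square systems. With probability $1-O(1/n)$, a Gaussian homogeneous quadratic map $Q:\R^n\to\R^n$ is such that $Q(x)+Lx+c=0$ has a real solution for all $L$ and $c$ simultaneously. Unless the left-hand side is a translate of $Q$, there are at least $2^{n/2}n^{-O(1)}$ solutions, which is optimal up to the polynomial factor.
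\end{abstract}

\section{Introduction}

The \emph{S-Lemma} \cite{Yak} says that, under a Slater condition, one quadratic inequality implies another only if a multiplier certifies the implication. Hauser \cite{Hauser} derived it from a property of the set
\[
C=\left\{\left[\begin{smallmatrix}x\\1\end{smallmatrix}\right]
\left[\begin{smallmatrix}x\\1\end{smallmatrix}\right]^{\T}:\ x\in\R^n\right\}
\]
in the space $\Sym_{n+1}$ of symmetric matrices with the trace inner product. The \emph{homogenization} of a set $D$ is $\clo\{\tau y:\tau\ge0,\ y\in D\}$, and $D$ is \emph{homogenization-convex} if its homogenization is convex. Let $\pi_W$ be the orthogonal projection onto a subspace $W\subseteq\Sym_{n+1}$.

\begin{theorem}[\cite{Hauser}]
If $\dim W=2$, then $\pi_WC$ is homogenization-convex.
\end{theorem}

Hauser points out that this fails in general when $\dim W\ge3$, and identifies the failure as the obstacle to an S-Lemma with several constraints. Indeed, in every dimension the property is equivalent to the validity of his dual cone formula, and of the S-Procedure, within $W$ (Section \ref{sec:dual}). We show that for most subspaces it survives up to the largest dimension in which it is possible at all.

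\begin{theorem}\label{threshold}
Let $W$ be a uniformly random $m$-dimensional subspace of $\Sym_{n+1}$.
\begin{itemize}
\item[i)] If $m\le n$, then $\pi_WC=W$ with probability $1-O(1/n)$.
\item[ii)] If $m=n+1$, then $\pi_WC$ is almost surely not convex, but its homogenization is $W$ with probability $1-O(1/n)$.
\item[iii)] If $m\ge n+2$, then $\pi_WC$ is not homogenization-convex for any $W$.
\end{itemize}
\end{theorem}

Thus Hauser's weakening of convexity typically gains exactly one dimension. Part iii) is a dimension count. The substance lies in the cases $m=n$ and $m=n+1$, which come from the next result. Let $A_1,\dots,A_n$ be independent standard Gaussian elements of $\Sym_n$, and put $Q(x)=(x^\T A_ix)_{i=1}^n$.

\begin{theorem}\label{main}
With probability $1-O(1/n)$, the following holds for all $L\in\R^{n\times n}$ and $c\in\R^n$ simultaneously. The system
\begin{equation}\label{system}
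Q(y)+Ly+c=0
\end{equation}
has a solution $y\in\R^n$. It has at least $n^{-800}2^{n/2}$ real solutions, unless its left-hand side is identically $Q(y-y_0)$ for some $y_0$.
\end{theorem}

The factor $2^{n/2}$ is optimal, while the exponent $800$ has not been optimized. Degree theory cannot explain the theorem: for odd $n$ the map $y\mapsto-y$ reverses orientation, so the even map $Q$ has degree zero.

Polyak \cite{Polyak} proved convexity of the joint range of three quadratic forms in at least three variables when they have a definite combination; see \cite{DGVP} for later work. Bullo, Cort\'es, Lewis \& Mart\'{\i}nez \cite{BCLM} raised the problem of recognizing surjective quadratic maps and phrased it in terms of projections of rank-one matrices. Barvinok \& Rudelson \cite{BR} gave checkable solvability criteria, which random systems meet when the number of equations is at most a small multiple of $\sqrt n$.

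The closest earlier results are those of Wschebor \cite{Wschebor} and Subag \cite{Subag}. Their second moment estimates show that $n-1$ Gaussian quadratic forms on $\R^n$ have a nontrivial common zero with probability tending to one. By the implicit function theorem, a regular zero makes a homogeneous quadratic map surjective, whatever lower-order terms are added. This already gives, with probability $1-o(1)$, convexity for $m\le n-1$ and homogenization-convexity for $m\le n$. The argument cannot reach the thresholds, because a square map almost surely has no nontrivial zero. Moreover, those results count the solutions of a single random system, whereas in Theorem \ref{main} the $n^2+n$ entries of $L$ and $c$ may be chosen after $Q$ is known.

We replace zeros by unit vectors $x$ at which $Q$ is very small. Near such a point, the image of the sphere is an almost flat hypersurface that narrowly misses the origin. The cone over it therefore fills almost a half-space, with inner normal $u_x$. We show that these normals are balanced, and that the matrices $u_xx^\T$ detect every linear term that cannot be removed by a translation. Our tools are standard ones: Lyapunov--Schmidt reduction, the second moment method as in \cite{Wschebor,Subag}, and Wiener chaos \cite{Janson}.

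\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of vectors, matrices and tensors, and $\|\cdot\|_\op$ for the operator norm. Integrals $dx$ are over the unit sphere $\Sph\subset\R^n$ with its uniform probability measure. Implied constants are absolute, so we may assume throughout that $n$ is large. An event is \emph{likely} if it has probability $1-O(1/n)$. We fix
\[
\eta=n^{-12},\qquad \eps=\eta^{20},\qquad \theta=1-\eps^2 .
\]
We realize $A_i=(Z_i+Z_i^\T)/2$, where $Z\in(\R^n)^{\otimes3}$ has independent standard normal entries, and put $Q(p,q)=(p^\T A_iq)_i$. Then
\begin{equation}\label{cov}
\E\bigl[(p^\T A_iq)(p'^\T A_iq')\bigr]
=\tfrac12\bigl(\langle p,p'\rangle\langle q,q'\rangle+\langle p,q'\rangle\langle q,p'\rangle\bigr).
\end{equation}
A standard Gaussian $k\times l$ matrix has operator norm at most $\sqrt k+\sqrt l+t$ with probability at least $1-e^{-t^2/2}$ \cite{DS}. Hence it is likely that
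\begin{equation}\label{norm}
\Bigl\|\sum_ip_iA_i\Bigr\|\le2n\|p\|\qquad\text{for all }p\in\R^n .
\end{equation}
This implies $\|Q(p,q)\|\le\eta^{-1}\|p\|\|q\|$.

\section{Near-Zeros}

For $x\in\Sph$, put $a_x=Q(x)$ and define $J_x:x^\perp\to\R^n$ by $J_xv=\sqrt2\,Q(x,v)$. By \eqref{cov}, $a_x$ is a standard Gaussian vector, and in any orthonormal basis of $x^\perp$, $J_x$ is an independent standard Gaussian $n\times(n-1)$ matrix. When $J_x$ is injective, let $J_x^+$ be its pseudoinverse. Let $u_x$ be a unit normal to its range, oriented so that $s_x:=\langle u_x,a_x\rangle\ge0$.

\begin{definition}
A point $x\in\Sph$ is a \emph{near-zero} if $J_x$ is injective and
\[
\|J_x^+\|_\op\le1/\eta,\qquad \|a_x\|\le\eps/\eta,\qquad s_x\ge\eta\eps .
\]
\end{definition}

A near-zero can produce a solution in two ways.

\begin{lemma}\label{local}
Assume \eqref{norm}, let $\|L\|,\|c\|\le1$, and let $x$ be a near-zero that satisfies one of the following conditions:
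\begin{itemize}
\item[i)] $|\langle u_x,Lx\rangle|\ge\eta^4$,
\item[ii)] $\|L\|\le\eta^3$ and $\langle u_x,c\rangle\le-\eta$.
\end{itemize}
Then \eqref{system} has a solution $y\ne0$ such that $x$ is within distance $1/(2n)$ of one of $\pm y/\|y\|$.
\end{lemma}

\begin{proof}
We drop the subscript $x$. For $v\in x^\perp$ and $|z|\le\eta^8$, let
\[
F(v,z)=Q(x+v)+zL(x+v)+z^2c,\qquad \delta(z)=\|a\|+|z|\|L\|+z^2\|c\|\le2\eta^8 .
\]
The vector $F(v,z)$ is a multiple of $u$ exactly when $v$ is a fixed point of
\[
v\mapsto-2^{-1/2}J^+\bigl(a+Q(v)+zL(x+v)+z^2c\bigr).
\]
On the ball $\|v\|\le\eta^3$, this map has Lipschitz constant at most $(2\eta^2+\eta^8)/\eta\le1/2$. Its value at $0$ has norm at most $\delta(z)/\eta\le\eta^3/2$. It thus has a unique fixed point $v(z)$ in the ball, which is continuous in $z$ and satisfies $\|v(z)\|\le2\delta(z)/\eta$. We obtain $F(v(z),z)=\psi(z)u$, where
\[
\bigl|\psi(z)-s-z\langle u,Lx\rangle-z^2\langle u,c\rangle\bigr|
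\le\|Q(v(z))+zLv(z)\|\le5\delta(z)^2/\eta^3 .
\]
In particular, $\psi(0)\ge\eta^{21}-5\eta^{35}>0$.

Choose $z_1=\pm\eta^8$ with $z_1\langle u,Lx\rangle\le0$. In case i),
\[
\psi(z_1)\le\eta^{19}-\eta^{12}+\eta^{16}+20\eta^{13}<0 .
\]
In case ii) we have $\delta(z_1)\le2\eta^{11}$, so $\psi(z_1)\le\eta^{19}-\eta^{17}+20\eta^{19}<0$. Hence $\psi(z)=0$ for some $z\neq0$, and $y=(x+v(z))/z$ solves \eqref{system}. The distance claim follows from $\|v(z)\|\le4\eta^7$.
\end{proof}

To find near-zeros, we construct a random measure that concentrates on them. Let $N_x$ be the vector product of the $n-1$ columns of $J_x$, and set
\[
w_x=\eps^{-n}e^{-(\eps^{-2}-1)\|a_x\|^2/2},\qquad
\Psi_x=\frac{N_xN_x^\T}{n!},\qquad
d\mu=w_x\tr\Psi_x\,dx .
\]
Thus $\Psi_x=\det(J_x^\T J_x)\,u_xu_x^\T/n!$ if $J_x$ is injective, and $\Psi_x=0$ otherwise. The entries of $\Psi_x$ are quadratic forms in each column of $J_x$. By Gram--Schmidt, $\det(J_x^\T J_x)$ is a product of independent variables $\chi^2_n,\dots,\chi^2_2$. Therefore
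\[
\E w_x=1,\qquad \E\Psi_x=I/n,\qquad \E(\tr\Psi_x)^2=(n+1)(n+2)/6\le n^2 .
\]

\begin{lemma}\label{first}
Let $B\subseteq\Sph$ be the set of points that are not near-zeros. It is likely that
\[
\mu(\Sph)\le n,\quad \int s_x\,d\mu\le n\eps,\quad \mu\{s_x<\eps n^{-3}\}\le n^{-2},\quad
\mu(B)\le n^{-5},\quad \int_Bs_x\,d\mu\le\eps n^{-5}.
\]
\end{lemma}

\begin{proof}
Fix $x$ and reweight the law of $Q$ by the probability density $w_x\tr\Psi_x$. Then $a_x\sim N(0,\eps^2I)$ is independent of $J_x$, so $s_x/\eps$ is the absolute value of a standard normal variable. Before reweighting, each principal minor of $J_x^\T J_x$ of order $n-2$ has mean $n!/2$. After reweighting, $\tr(J_x^\T J_x)^{-1}$ therefore has mean $(n-1)/2$. It follows that $x\in B$ with reweighted probability at most $n\eta^2/2+n\eta^2+\eta\le2\eta$.

By Fubini's theorem and Cauchy--Schwarz, the five quantities have expectations at most $1$, $\eps$, $n^{-3}$, $2\eta$ and $\eps\sqrt{2\eta}$. Markov's inequality finishes the proof.
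\end{proof}

\subsection{Second Moment Calculus}

Fix $x,x'\in\Sph$ and $t\in[0,1]$, and put $r=\langle x,x'\rangle$. Let $Q'=\sqrt t\,Q+\sqrt{1-t}\,\tilde Q$, where $\tilde Q$ is an independent copy of $Q$. Unprimed quantities refer to $(Q,x)$ and primed ones to $(Q',x')$. Define
\[
\zeta_r(t)=(1-\theta^2tr^4)^{-n/2},\quad
\omega=\frac{2\theta tr^2(1-r^2)}{1-\theta^2tr^4},\quad
\beta=1-\omega,\quad \gamma=1-2r^2+\theta r^2\omega .
\]

\begin{lemma}\label{pair}
The function $\phi_r(t):=\E[ww'\tr(\Psi\Psi')]$ is given by
\begin{equation}\label{phi}
\phi_r(t)=\frac{\zeta_r(t)}{n(n-1)}\sum_{j=0}^{n-2}\binom{j+2}{2}
\bigl[(n-1-j)\beta^2+(j+3)t\gamma^2\bigr](tr^2)^j .
\end{equation}
Furthermore,
\begin{equation}\label{crude}
0\le\phi_r(t)\le\E[ww'\tr\Psi\tr\Psi']\le n^2\zeta_r(t).
\end{equation}
\end{lemma}

\begin{proof}
Write $x'=rx+\bar re$, where $\bar r=\sqrt{1-r^2}$ and $e\perp x$ is a unit vector, and put $e'=\bar rx-re$. Complete $e$ and $e'$ to bases of $x^\perp$ and $x'^\perp$ with the same orthonormal basis of $\{x,e\}^\perp$. Then $J=[b\ X]$ and $J'=[b'\ X']$.

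By \eqref{cov}, the $n-2$ pairs of corresponding columns of $X$ and $X'$ have coordinatewise correlation $\sqrt t\,r$. They are independent of each other and of $(a,b,a',b')$. The coordinatewise covariances of the latter vectors are
\[
(a,a'):\ \sqrt t\,r^2,\qquad (a,b'),\,(a',b):\ \sqrt{2t}\,r\bar r,\qquad (b,b'):\ \sqrt t\,(1-2r^2).
\]
A Gaussian integral gives $\E ww'=\zeta_r(t)$. Let $\E^*$ denote expectation after reweighting by $ww'/\zeta_r(t)$. The new law is centered Gaussian, and $(X,X')$ is unaffected. By the Schur complement formula, the coordinatewise covariance matrix of $(b,b')$ decreases by
\[
2tr^2\bar r^2\begin{bmatrix}1/\theta&\sqrt t\,r^2\\ \sqrt t\,r^2&1/\theta\end{bmatrix}^{-1}.
\]
So $b$ and $b'$ now have variance $\beta\le1$ and covariance $\sqrt t\,\gamma$. In particular $\E^*(\tr\Psi)^2\le n^2$, and Cauchy--Schwarz gives \eqref{crude}.

Let $H(k)$ be the mean of $\tr(\Psi\Psi')$ for two standard Gaussian matrices that share $k$ columns and are otherwise independent. Their first $k$ Gram--Schmidt lengths agree. Given all the lengths and the shared columns, their normal lines are independent and uniform in a space of dimension $n-k$. Hence
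\[
H(k)=\frac1{n-k}\prod_{d=n-k+1}^n\frac{d+2}{d}=\frac{(n+2)(n+1)}{(n-k+2)(n-k+1)(n-k)} .
\]
Its forward differences are $\Delta^jH(0)=(j+2)!/[2n(n-1)\cdots(n-j)]$.

If $f,g$ are quadratic forms and $G$ is a standard Gaussian vector, then
\[
\E^*f(b)g(b')=(\beta^2-t\gamma^2)\,\E f(G)\,\E g(G)+t\gamma^2\,\E[f(G)g(G)].
\]
The same identity holds for the other column pairs, with weights $1-tr^2$ and $tr^2$. Applying it to each pair in turn, we find
\[
\E^*\tr(\Psi\Psi')=\sum_{j=0}^{n-2}\binom{n-2}{j}(tr^2)^j\bigl[\beta^2\Delta^jH(0)+t\gamma^2\Delta^{j+1}H(0)\bigr],
\]
which yields \eqref{phi}.
\end{proof}

Let $\E_r$ denote the average over independent uniform $x,x'$. The density of $r$ is at most $\sqrt n(1-\theta r^2)^{(n-3)/2}$, and $1-\theta r^2\ge\eps^2$. Consequently,
\begin{equation}\label{tail}
\E_r\bigl[\zeta_r(1)\,1_{|r|\ge r_0}\bigr]\le2\sqrt n\,\eps^{-3}(1+\theta r_0^2)^{-n/2}.
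\end{equation}
For $r_0=n^{-1/3}$, the right-hand side decays faster than any power of $n$.

The next lemma says that $\mu$ is spread out and that the normals are balanced.

\begin{lemma}\label{second}
It is likely that
\begin{itemize}
\item[i)] $(\mu\otimes\mu)\{\|x-x'\|\le1/n\}\le n^4\eps^{-3}2^{-n/2}$,
\item[ii)] $\|\int s_xu_x\,d\mu\|\le\eps n^{-5}$.
\end{itemize}
\end{lemma}

\begin{proof}
We take $t=1$. By \eqref{crude} and \eqref{tail} with $r_0=1-1/(2n^2)$, the quantity in i) has mean $O(n^{5/2}\eps^{-3}2^{-n/2})$. Markov's inequality gives i).

The vector in ii) is $P=\int w_x\Psi_xa_x\,dx$, so that
\[
\E\|P\|^2=\E_r\bigl[\zeta_r(1)\,\E^*\langle\Psi a,\Psi'a'\rangle\bigr].
\]
Put $d=\det(X^\T X)/n!$. Then $\E d^2\le n^2$. Regarding $\Psi$ as a function of the first column, we have
\begin{equation}\label{lip}
\|\Psi(b)\|\le\|b\|^2d,\qquad \|\Psi(b)-\Psi(b_0)\|\le\|b-b_0\|(\|b\|+\|b_0\|)\,d .
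\end{equation}
Reweighting does not increase variances, so $|\E^*\langle\Psi a,\Psi'a'\rangle|=O(n^5)$ for all $r$. By \eqref{tail}, the range $|r|>n^{-1/3}$ contributes $O(\eps^3)$.

Now let $|r|\le n^{-1/3}$, so that $\zeta_r(1)\le2$. The reweighted inverse covariance matrix of $(a_i,a_i')$ has eigenvalues $\eps^{-2}-1+(1\pm r^2)^{-1}$. Hence these two variables have variance $O(\eps^2)$ and covariance $O(\eps^4)$. By \eqref{cov}, the vector
\[
b_0=\frac{\sqrt2}{\bar r}\Bigl(Q(x,x')-\frac{r}{1+r^2}(a+a')\Bigr)
\]
has coordinate variance at most $1$ and is independent of $(a,a')$, before and after reweighting. Both $b$ and $b'$ differ from $b_0$ by $O(\|a\|+\|a'\|)$. By \eqref{lip} and H\"older's inequality, replacing them by $b_0$ changes $\E^*\langle\Psi a,\Psi'a'\rangle$ by $O(n^5\eps^3)$. After the replacement, the expectation equals
\[
\E^*[a_1a_1']\;\E^*\tr\bigl(\Psi(b_0)\Psi'(b_0)\bigr)=O(n^2\eps^4).
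\]
Thus $\E\|P\|^2=O(n^5\eps^3)$, and ii) fails with probability $O(n^{15}\eps)$.
\end{proof}

\subsection{The Span of the Normals}

Identify $V=\R^n\otimes\R^n$ with the space of matrices $L$. Define $T:\R^n\to V$ by $Tp=Q(p,\cdot)$. Its range consists of the linear terms that arise from translating $Q$. We need a lower bound on the matrix
\[
M=n^2\int w_x\Psi_x\otimes xx^\T dx,\qquad
\langle L,ML\rangle=n^2\int\langle u_x,Lx\rangle^2\,d\mu .
\]
We use the expansion $M=\sum_kM^{[k]}$ into Wiener chaoses, that is, into Hermite polynomials of degree $k$ in $Z$. Only even $k$ occur, and $M^{[0]}=I$.

Let $U=(\R^n)^{\otimes3}$. A matrix-valued chaos of order $k$ is the contraction of a tensor $\Theta\in V\otimes V\otimes U^{\otimes k}$ with the Wick product ${:}Z^{\otimes k}{:}$. A \emph{flattening} of $\Theta$ is a linear map obtained by assigning the first $V$ to the input, the second $V$ to the output, and each $U$ to either side. Let $\sigma(\Theta)$ be the largest operator norm of a flattening. The following is a simple case of the iterated noncommutative Khintchine inequality of Haagerup \& Pisier \cite{HP}.

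\begin{lemma}\label{wick}
If $Y$ is a symmetric matrix-valued chaos of order $k\le4$ with tensor $\Theta$, then $\E\|Y\|_\op^6=O(\|\Theta\|^2\sigma(\Theta)^4)$.
\end{lemma}

\begin{proof}
By Wick's formula, $\E\tr Y^6$ is a sum of $O(1)$ complete contractions of six copies of $\Theta$. In each, the factors $V$ are joined cyclically, and the factors $U$ are paired between different copies. Contract the copies in order. The first has norm $\|\Theta\|$. Each of the next four acts as a flattening tensored with an identity, and so multiplies the norm by at most $\sigma(\Theta)$. The last is contracted by an inner product, which costs a factor of at most $\|\Theta\|$.
\end{proof}

\begin{lemma}\label{span}
It is likely that $M\succeq\frac12I-\tau TT^\T$, where $\tau=2/((n-1)(n+2))$.
\end{lemma}

\begin{proof}
\emph{Orders six and higher.} By Mehler's formula, $\phi_r(t)=\sum_k\phi_{r,k}t^k$, where
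\[
\phi_{r,k}=\E\bigl\langle(w_x\Psi_x)^{[2k]},(w_{x'}\Psi_{x'})^{[2k]}\bigr\rangle
\]
and both factors are evaluated at $Q$. We claim that
\begin{equation}\label{high}
\sum_{k\ge j}\E\|M^{[2k]}\|^2=n^4\,\E_r\Bigl[r^2\sum_{k\ge j}\phi_{r,k}\Bigr]=O(n^{2-j})\qquad(j=2,3).
\end{equation}

First let $|r|\le n^{-1/3}$ and put $\lambda=1/n+nr^4$, so that $2r^2\le\lambda\le1/2$. For complex $|t|\le1/\lambda$ we have $|t|\le n$, $|t|r^2\le1/2$ and $|t|r^4\le1/n$. The right-hand side of \eqref{phi} is therefore analytic and $O(1/n)$ on this disc. Cauchy's estimate gives $\sum_{k\ge j}|\phi_{r,k}|=O(\lambda^j/n)$. Since $\E_r[r^2\lambda^j]=O(n^{-1-j})$, this range contributes $O(n^{2-j})$.

For the remaining $r$, note that $|\phi_{r,k}|\le\phi_{1,k}\le n^k\phi_1(1/n)\le2n^{k+2}$, by Cauchy--Schwarz and \eqref{crude}. Subtracting the first $j$ terms from $\phi_r(1)$ gives $|\sum_{k\ge j}\phi_{r,k}|=O(n^4\zeta_r(1))$. By \eqref{tail}, this range is negligible. This proves \eqref{high}, and the case $j=3$ makes it likely that $\|\sum_{k\ge6}M^{[k]}\|_\op\le1/10$.

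\emph{Order four.} Let $\Theta$ be the unique tensor of $M^{[4]}$ that is symmetric in the factors $U$. By \eqref{high}, $\|\Theta\|=O(1)$. For orthogonal $R$, replacing each $Z_i$ by $RZ_iR^\T$ conjugates $M$ by $I\otimes R$. Every flattening $\Gamma$ of $\Theta$ is therefore equivariant. On its domain, $R$ acts on an odd number of indices, at most nine.

Diagonal sign matrices act on each basis tensor of the domain by a character $\prod_{p\in S}R_{pp}$ with $1\le|S|\le9$. A nonzero invariant subspace contains a vector with such a character. Permuting coordinates gives vectors with $\binom n{|S|}\ge n$ distinct characters. Hence every eigenspace of $\Gamma^\T\Gamma$ has dimension at least $n$, and $\sigma(\Theta)^2\le\|\Theta\|^2/n$. By Lemma \ref{wick}, it is likely that $\|M^{[4]}\|_\op\le1/10$.

\emph{Order two.} We have $w^{[2]}=-\frac\theta2(\|a\|^2-n)$. As $\Psi$ is a quadratic form in each column $b$ of $J$, its component $\Psi^{[2]}$ is the centered sum, over the columns, of
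\[
\E[\Psi\mid b]=\frac{\|b\|^2I-bb^\T}{n(n-1)} .
\]
Also, $(JJ^\T)_{ij}=2(x^\T A_iA_jx-a_ia_j)$. Thus the $(i,j)$ block of $M^{[2]}$ is obtained by centering
\[
n\int\Bigl[\delta_{ij}\sum_l\Bigl(\frac{2(x^\T A_l^2x-a_l^2)}{n-1}-\frac\theta2a_l^2\Bigr)
-\frac{2\,x^\T A_iA_jx}{n-1}+\frac{2a_ia_j}{n-1}\Bigr]xx^\T dx .
\]
The last term defines a positive semidefinite matrix with mean $\frac2{n-1}I$. For the others we use the following identities, valid for square $E$ and symmetric $A$:
\begin{align*}
n\int(x^\T Ex)\,xx^\T dx&=\frac{(\tr E)I+E+E^\T}{n+2},\\
n\int(x^\T Ax)^2xx^\T dx&=\frac{((\tr A)^2+2\tr A^2)I+4(\tr A)A+8A^2}{(n+2)(n+4)} .
\end{align*}
The matrix with blocks $A_iA_j$ is $TT^\T$, and its mean is positive semidefinite. It follows that
\[
M^{[2]}\succeq-\tau TT^\T-\tfrac2{n-1}I+Y .
\]
Here $Y$ is a combination, with coefficients $O(n^{-2})$, of the centered versions of the six symmetric matrices with blocks
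\[
\tr(A_iA_j)I,\quad A_jA_i,\quad \delta_{ij}\sum_lA_l^2,\quad \delta_{ij}\sum_l(\tr A_l)A_l,\quad
\delta_{ij}\sum_l\tr(A_l^2)I,\quad \delta_{ij}\sum_l(\tr A_l)^2I .
\]

The tensor of each of these is an average of products of five Kronecker deltas, which pair up its ten indices. Such a product has norm $n^{5/2}$. A flattening in which $q$ deltas cross from input to output has operator norm $n^{(5-q)/2}$.

We check that $q\ge2$. If both factors $U$ are on one side, then both indices on the other side cross. If they are on opposite sides, the following deltas cross:
\begin{itemize}
\item[--] in $\tr(A_iA_j)I$, the two that form the trace;
\item[--] in $A_jA_i$, the one that forms the product, and one of the two attached to the first $V$, since this factor is joined to both $A_i$ and $A_j$;
\item[--] in the other four matrices, $\delta_{ij}$ and the delta that sums over $l$.
\end{itemize}
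The tensor of $Y$ thus has $\|\Theta\|^2=O(n)$ and $\sigma(\Theta)^2=O(1/n)$. Lemma \ref{wick} gives $\E\|Y\|_\op^6=O(1/n)$, so it is likely that $\|Y\|_\op\le1/10$. Adding the estimates for all orders proves the lemma.
\end{proof}

\subsection{Proof of the Threshold}

We first solve the square systems, and then return to the projections of $C$.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $Q$ satisfying \eqref{norm} and the conclusions of Lemmas \ref{first}, \ref{second} and \ref{span}. This event is likely and does not involve $L$ or $c$.

Translating $y$ by $p$ changes $L$ to $L+2Tp$, so we may assume that $T^\T L=0$. If now $L=0$ and $c=0$, then we are in the exceptional case and $y=0$ is a solution. Otherwise, rescaling $y$ replaces $(L,c)$ by $(L/\rho,c/\rho^2)$, and we may assume that $\max(\|L\|,\|c\|)=1$. Let $G$ be the set of near-zeros that satisfy i) or ii) of Lemma \ref{local}. We show that $\mu(G)\ge\eta^2$.

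Suppose first that $\|L\|>\eta^3$, and put $f(x)=|\langle u_x,Lx\rangle|/\|L\|\le1$. Lemma \ref{span} gives $\int f^2d\mu\ge1/(2n^2)$. By Lemma \ref{first}, the sets $B$ and $\{f<\eta\}$ contribute at most $n^{-5}+n\eta^2$. All other points lie in $G$, so $\mu(G)\ge1/(4n^2)\ge\eta^2$.

Suppose next that $\|L\|\le\eta^3$, so that $\|c\|=1$. Apply Lemma \ref{span} to the matrices $ce_k^\T$, where $e_1,\dots,e_n$ is the standard basis, and sum over $k$. With \eqref{norm}, this gives
\[
n^2\int\langle u_x,c\rangle^2d\mu\ge\frac n2-\tau\Bigl\|\sum_ic_iA_i\Bigr\|^2\ge\frac n4 .
\]
By Lemma \ref{first},
\[
\int s_x|\langle u_x,c\rangle|\,d\mu\ge\eps n^{-3}\Bigl(\frac1{4n}-\frac1{n^2}\Bigr)\ge\frac{\eps}{8n^4}.
\]
Lemma \ref{second} ii) then shows that
\[
\int s_x\max(-\langle u_x,c\rangle,0)\,d\mu\ge\frac12\Bigl(\frac\eps{8n^4}-\frac\eps{n^5}\Bigr)\ge3\eps n^{-5}.
\]
Each of the sets $B$ and $\{\langle u_x,c\rangle>-\eta\}$ contributes at most $\eps n^{-5}$ to this integral. All other points lie in $G$ and have $s_x\le\eps/\eta$. Hence $\mu(G)\ge\eta n^{-5}\ge\eta^2$.

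In both cases $G\ne\emptyset$, so Lemma \ref{local} provides a solution. Suppose that the number $\nu$ of solutions is finite. By the same lemma, $G$ can be partitioned into at most $2\nu$ Borel sets $G_k$ of diameter at most $1/n$. Cauchy--Schwarz and Lemma \ref{second} i) give
\[
\eta^4\le\mu(G)^2\le2\nu\sum_k\mu(G_k)^2\le2\nu\,n^4\eps^{-3}2^{-n/2}.
\]
Therefore $\nu\ge\frac12n^{-772}2^{n/2}$.
\end{proof}

To see that the count is optimal up to the polynomial factor, take $L=0$ and $c=-e_n$. By the theorem of Shub \& Smale \cite{SS}, the first $n-1$ forms have on average $2^{(n-1)/2}$ common zeros in real projective space. Each gives two solutions or none, according to the sign of the independent last form. The expected number of solutions is thus $2^{(n-1)/2}$, and it is likely that there are at most $n2^{n/2}$.

\begin{proof}[Proof of Theorem \ref{threshold}]
We may take $W$ to be the span of independent standard Gaussian matrices $B_1,\dots,B_m\in\Sym_{n+1}$. The isomorphism $Y\mapsto(\langle B_i,Y\rangle)_i$ from $W$ to $\R^m$ takes $\pi_WC$ to the set of all $(z^\T B_iz)_i$ with $z_{n+1}=1$.

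i) The leading $n\times n$ blocks of the $B_i$ are standard Gaussian in $\Sym_n$. For $m=n$ the claim therefore follows from Theorem \ref{main}. For $m<n$, discard $n-m$ coordinates.

ii) By Theorem \ref{main} in dimension $n+1$, with $L=0$, it is likely that $z\mapsto(z^\T B_iz)_i$ is onto. The vectors with $z_{n+1}\ne0$ are dense, so the homogenization is then $W$. On the other hand, $\pi_WC$ is semialgebraic of dimension at most $n$. If it is convex, it lies in an affine hyperplane of $W$. Then $W$ contains the matrix of the constant function $1$, which has probability zero.

iii) The set $C$ spans $\Sym_{n+1}$, so $\pi_WC$ spans $W$. If its homogenization were convex, it would have nonempty interior in $W$. But it is the closure of a semialgebraic set of dimension at most $n+1$, and so itself has dimension at most $n+1<m$.
\end{proof}

\subsection{Consequences for Dual Cone Calculus}\label{sec:dual}

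Finally, we justify the equivalence quoted in the introduction. Identify each $A\in W$ with the quadratic function $x\mapsto z^\T Az$, where $z=(x,1)$, and take dual cones within $W$. The forward implications below are standard convex analysis.

\begin{lemma}\label{dual}
The following conditions on a subspace $W\subseteq\Sym_{n+1}$ are equivalent:
\begin{itemize}
\item[i)] $\pi_WC$ is homogenization-convex.
\item[ii)] $(\pi_WC\cap K)^*=(\pi_WC)^*+K^*$ for every closed convex cone $K\subseteq W$ whose interior meets $\pi_WC$.
\item[iii)] Let $g,h_1,\dots,h_k\in W$, where the $h_i$ are all positive at some common point. If $g\ge0$ wherever all $h_i\ge0$, then $g-\sum_i\xi_ih_i\ge0$ on $\R^n$ for some $\xi_i\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D$ be the homogenization of $\pi_WC$.

i)$\Rightarrow$ii): Let $p_0\in\pi_WC$ be interior to $K$, and let $p\in D\cap K$. For $\delta>0$, the point $p+\delta p_0$ lies in $D$ and in the interior of $K$. It is therefore a limit of nonnegative multiples of points of $\pi_WC\cap K$. Hence $(\pi_WC\cap K)^*=(D\cap K)^*$. This equals $D^*+K^*$, because the relative interiors of the two convex cones meet \cite[Corollary 16.4.2]{Rock}.

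ii)$\Rightarrow$iii): Take $K=\{p\in W:\langle h_i,p\rangle\ge0\text{ for all }i\}$.

iii)$\Rightarrow$i): If $D$ is not convex, then $m=\dim W\ge2$ and there exists $p_1\in\cone(\pi_WC)\setminus D$. Choose $p_0\in\pi_WC$ linearly independent of $p_1$. Extend $p_1$ to a basis $p_1,\dots,p_m$ of $W$ with sum $p_0$. The elements $h_1,\dots,h_m$ of the dual basis are all positive at $p_0$. Since $D$ is a closed cone that misses $p_1$, for small $\delta>0$ the form $g=h_2+\dots+h_m-\delta h_1$ is nonnegative on the part of $D$ where all $h_i\ge0$. Multipliers as in iii) would give $0\le\langle g-\sum_i\xi_ih_i,p_1\rangle=-\delta-\xi_1$, a contradiction.
\end{proof}

Conditions ii) and iii) of Lemma \ref{dual} therefore hold on all but a fraction $O(1/n)$ of the subspaces of each dimension up to $n+1$, and on no larger subspace. We remark that a subspace with homogenization $W$ contains no nonzero nonnegative function, so there the certificate takes the Farkas form $g=\sum_i\xi_ih_i$. In particular, parts i) and ii) of Theorem \ref{threshold} make no positive claim about subspaces that contain a definite matrix.

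\end{document}
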